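\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\sig}[1]{\lceil #1\rfloor}

\begin{document}

\title{\LARGE \bf A Finite-Time Markus--Yamabe Theorem for Tame Planar Systems: Jacobian Conditions and Finite-Time Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents a test for finite-time stability that uses only the eigenvalues of the Jacobian. We consider continuous planar vector fields that are tame, i.e., definable in a polynomially bounded o-minimal structure; this includes semialgebraic fields and fields built from real powers. We first prove that if the real parts of both eigenvalues tend to $-\infty$ at an equilibrium, then it is finite-time stable, with a power bound on the settling time. No Lyapunov function, homogeneity or stability is assumed, and the field may be non-Lipschitz along curves. Then we give global finite-time and fixed-time versions, under global eigenvalue conditions and radial unboundedness. We also obtain local finite-time controllers, with arbitrary positive gains and exponents in $(0,1)$, for analytic second-order pure-feedback plants with positive control coefficients. Finally, we show that the test fails in every dimension above two, and in every o-minimal structure that is not polynomially bounded.
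\end{abstract}

\section{Introduction}
Finite-Time Stability (FTS) is sought whenever a regulation or estimation error has to vanish exactly. A finite-time stable system is not Lipschitz at its equilibrium, so linearization, the simplest stability test, does not apply to it. The author in \cite{haimo} characterizes scalar FTS by an integral condition and studies a class of second-order systems. The authors in \cite{bb00} characterize FTS with a continuous settling time by Lyapunov functions, and in \cite{bb05} they show that an asymptotically stable homogeneous system is finite-time stable exactly when its degree is negative. Homogeneous approximations are developed in \cite{apa}, and \cite{polyakov} gives Lyapunov conditions for fixed-time stability. More recently, \cite{jagt} characterizes finite-time decay rates by Lyapunov inequalities, and \cite{garg26} relaxes the Lyapunov conditions through invariance-like principles. Beyond the scalar case, these methods require an auxiliary function or a dilation to be found first.

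In \cite{gp}, Garg and Panagou look for conditions that can be read directly from the vector field. For $\dot x=h(x)$, $x\in\R$, they put forward $h'(0)=-\infty$ as a necessary condition, observe that it is not sufficient, and complement it with a sufficient power bound on $h$. This leads to the question studied here: \emph{if the real parts of all eigenvalues of the Jacobian tend to $-\infty$ at an equilibrium, is the equilibrium finite-time stable?} We answer it for every dimension and every o-minimal structure over the real field. The answer is yes exactly when the dimension is at most two and the structure is polynomially bounded. The positive case covers the planar systems assembled from polynomials, fractional powers and saturations that are common in finite-time control.

The question is a finite-time counterpart of the Markus--Yamabe problem \cite{my}, which asks whether an everywhere Hurwitz Jacobian makes an equilibrium globally asymptotically stable. In the plane, Olech \cite{olech} reduced that problem to injectivity, and it was solved in \cite{fessler,glutsyuk,gutierrez}; see \cite{fgr} for differentiable fields and \cite{gs} for injectivity near infinity. It fails in higher dimensions \cite{cima}. We borrow from this literature the use of flux estimates and of the injectivity of the shifted maps $f-\mu\,\mathrm{id}$. Those results assume differentiability and do not bound the time of convergence. Our main step is such a bound. It rests on the observation that a convex arc on which the field is small must be almost straight. To our knowledge, no general eigenvalue test for planar FTS was known.

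Section \ref{sec:ov} recalls FTS and tame sets. Section \ref{sec:main} proves the Jacobian condition, and Section \ref{sec:global} its global and fixed-time versions. Section \ref{sec:ctrl} applies it to controller design. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:con} concludes.

\section{Overview of Finite-Time Stability and Tame Systems}\label{sec:ov}
Consider the system
\begin{align}\label{sys}
\dot x=f(x),\qquad f(0)=0,
\end{align}
where $f$ is continuous near $0\in\R^n$. As in \cite{bb00}, the origin is \emph{finite-time stable} if it is Lyapunov stable and the solution from each nearby point $x_0$ is unique in forward time and reaches $0$ at a finite time $T(x_0)$. It is \emph{globally} finite-time stable if this holds for all $x_0\in\R^n$, and \emph{fixed-time stable} if, in addition, $T$ is bounded on $\R^n$.

\subsection{Tame Sets and Maps}
Fix a polynomially bounded o-minimal structure over the real field, and call its definable sets and maps \emph{tame}. The semialgebraic sets form one such structure. A larger one contains all real powers $s\mapsto s^a$, $s>0$, and all real-analytic functions restricted to compact boxes \cite{miller1}. Anything defined from tame objects by a first-order formula is tame, e.g., compositions, derivatives, maxima and suprema. We use the following standard facts \cite{vdd,vdm}.

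(T1) A tame subset of $\R$ is a finite union of points and intervals. A tame function of one variable is piecewise $C^1$ and monotone. In a tame family, the numbers of pieces are uniformly bounded.

(T2) The domain of a planar tame map splits into finitely many points, $C^2$ arcs and open sets, on each of which the map is $C^2$. In a tame family of planar sets, each boundary is a union of a uniformly bounded number of points, vertical segments and graphs of convex or concave functions.

(T3) A nonempty tame set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. Near the origin, and near infinity, a planar tame set with empty interior consists of finitely many disjoint $C^1$ curves parametrized by the radius (and possibly the origin).

(T4) A positive tame function satisfies $\lambda^{-K}\le\varphi(\lambda)\le\lambda^K$ for some integer $K$ and all large $\lambda$.

A tame $f$ is $C^1$ outside a closed tame set with empty interior. Fix any such set and call the other points \emph{regular}. Conditions on $Df$ are imposed at regular points only.

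\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\sig s^a=\sign(s)|s|^a$ and $x\wedge y=x_1y_2-x_2y_1$. The largest real part of an eigenvalue of $Df(x)$ is $\sigma(x)$. In the plane, $\dv f\le2\sigma$. We set
\begin{align*}
g_\mu(x)&=f(x)-\mu x,\\
\Delta(x,y)&=(x-y)\wedge(f(x)-f(y)).
\end{align*}
Property $(I_\lambda)$ holds on a set if all $g_\mu$, $\mu\ge-\lambda$, are injective on it. Equivalently, for $x\ne y$ in the set,
\begin{align}\label{I}
f(x)-f(y)=\nu(x-y)\ \implies\ \nu<-\lambda .
\end{align}

\section{Jacobian Condition for Finite-Time Stability}\label{sec:main}
\subsection{Eigenvalue Condition for FTS}
\begin{theorem}\label{thm:main}
Let $f$ be continuous and tame near $0\in\R^2$, with $f(0)=0$. If
\begin{align}\label{cond}
\sigma(x)\to-\infty\quad\text{as }x\to0,
\end{align}
then the origin of \eqref{sys} is finite-time stable. Moreover, there is $c>0$ such that $T(x_0)\le2\|x_0\|^c$ near the origin.
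\end{theorem}

If $\tau=-\tr Df>0$ and $d=\det Df>0$, then
\begin{align}\label{td}
\sigma\le-\min\{\tau/2,\ d/\tau\}.
\end{align}
So it suffices to check that $\tau\to\infty$ and $d/\tau\to\infty$.

The proof needs several lemmas. The first three give injectivity and stability. The next three bound the time that a solution can spend in an annulus. Throughout, $f$ is planar, continuous and tame.

\subsection{Flux, Injectivity and Stability}
By (T1), $f$ is absolutely continuous on lines parallel to the axes, with locally uniformly bounded variation. Hence $f\in W^{1,1}_{\rm loc}$. Mollifying $f$ gives
\begin{align}\label{flux}
\text{outward flux of $f$ through }\partial D=\int_D\dv f
\end{align}
for every Jordan domain $D$ with piecewise $C^1$ boundary.

Call an open disc $U$ centered at the origin, or $U=\R^2$, \emph{dissipative} if $\sigma<0$ in $U$ and the origin is the only zero of $f$ in $U$.

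\begin{lemma}\label{lem:sack}
Let $U$ be dissipative. Solutions in $U\setminus\{0\}$ are unique in forward time and do not intersect themselves. Suppose that such a solution meets a $C^1$ arc in $U$, transversal to $f$, at successive times $t<t'$. Let $G$ be the open subarc between $x(t)$ and $x(t')$. Then $G$ and $x([t,t'])$ bound a Jordan domain $D$ that contains the origin and the solution after time $t'$. The solution never meets $G$.
\end{lemma}

We call $D$ a (Bendixson) \emph{sack}, $G$ its \emph{gate} and $t'$ its \emph{closing time}.

\begin{proof}
By \eqref{flux}, every Jordan domain in $U$ has negative outward flux. This excludes self-intersections. Near a point where, say, $f_1>0$, solutions are graphs over $x_1$, and the graph determines the time parametrization. Two graphs that separate in forward time would bound, with a vertical segment, a domain with positive outward flux. This proves forward uniqueness.

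The flux through $\partial D$ is carried by $G$, so $f$ points into $D$ along $G$. The usual Poincar\'e--Bendixson argument now applies. The solution enters $D$ after time $t'$, and it can leave neither across itself nor across $G$. Just before time $t$ it is outside $\overline D$, so it has not crossed $G$ earlier.

If $0\notin D$, then $f$ has no zero in $\overline D$ and generates a continuous semiflow on this closed topological disc. By Brouwer's theorem, each time-$1/k$ map has a fixed point. A limit of these points is a zero of $f$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $\sigma\le-\kappa$ on a tame open set $W$, and let $0\le\lambda<\kappa$. Then every $g_\mu$, $\mu\ge-\lambda$, is an orientation-preserving local homeomorphism on $W$, and each point of $W$ has a neighborhood on which $(I_\lambda)$ holds.
\end{lemma}

\begin{proof}
\emph{Step 1: on any open set, the first assertion implies the second.} Put $\hat g_\mu=g_\mu/(1+|\mu|)$ and $\hat g_\infty=-\mathrm{id}$. Given $z$ and $\mu_0\in[-\lambda,\infty]$, take a closed disc about $z$ on which $\hat g_{\mu_0}$ is injective. For $(\mu,y)$ near $(\mu_0,z)$, the degree of $\hat g_\mu$ on this disc at the value $\hat g_\mu(y)$ is one. Every preimage counts $+1$, so $y$ is the only one. Compactness of $[-\lambda,\infty]$ gives the claim.

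\emph{Step 2: all but finitely many points.} At regular points, $\det Dg_\mu>0$ for every $\mu>-\kappa$. By (T2), the other points form finitely many points and arcs. Exchanging coordinates if needed, write such an arc as $\gamma(s)=(s,\varphi(s))$, and put $F(s,h)=f(s,\varphi(s)+h)$.

We claim that $\partial_sF$ is continuous at $(s,0)$ for all but finitely many $s$. Consider one component of $\partial_sF$ on one side of the arc, with values in $[-\infty,\infty]$. By (T3), applied to its graph, its cluster set at $(s,0)$ is finite for all but finitely many $s$. A cluster set is connected, so it is then a single value. By the mean value theorem and the continuity of $F$, this value is the corresponding component of $\partial_sF(s,0)$. This proves the claim, and we discard the exceptional points.

Let $\mu>-\kappa$ and suppose that $w=\partial_sF(s,0)-\mu\gamma'(s)\ne0$. Near $\gamma(s)$, the function $w\cdot g_\mu$ has positive $s$-derivative, so $(w\cdot g_\mu,h)$ are local coordinates. In these coordinates, $w\wedge g_\mu$ has positive $h$-derivative for $h\ne0$, because $\det Dg_\mu>0$. Being continuous, it is strictly increasing in $h$. Hence $g_\mu$ is an orientation-preserving homeomorphism near $\gamma(s)$.

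It remains to show that $\partial_sF(s,0)=\nu(s)\gamma'(s)$ with $\nu(s)\ge-\lambda$ holds for only finitely many $s$. Otherwise it holds on an open interval. After shrinking the interval and possibly reflecting $x_2$, we may assume that $\varphi$ is convex there. Fix $\mu\in(-\kappa,-\lambda)$. The curve $g_\mu\circ\gamma$ has velocity $(\nu-\mu)(1,\varphi')$, so it is a convex graph traversed from left to right. By the previous paragraph, $g_\mu$ sends points just above $\gamma$ to points above this graph, and hence above its tangent lines. On a compact subinterval $[s_1,s_2]$ and for small $h>0$, this reads
\begin{align*}
(-\varphi'(s),1)\cdot\big(F(s,h)-F(s,0)\big)>\mu h .
\end{align*}
Consider the band between $\gamma$ and $\gamma+(0,h)$ over $[s_1,s_2]$. Its area is $A=h(s_2-s_1)$. Its two long sides carry an outward flux of at least $\mu A$. Its two vertical sides carry $h\int\nu\,ds+o(h)\ge\mu A+o(h)$. By \eqref{flux} the total is at most $-2\kappa A$, which contradicts $\mu>-\kappa$.

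\emph{Step 3: a remaining point $\xi$.} Fix $\mu\ge-\lambda$ and put $g=g_\mu$. By Step 2 and tameness, the fiber of $g(\xi)$ is finite. Let $V$ be the component of $\{\|g-g(\xi)\|<\epsilon\}$ that contains $\xi$. For small $\epsilon$, $g$ is a proper local homeomorphism of $V\setminus\{\xi\}$ onto a punctured disc, hence a covering with $j<\infty$ sheets. In complex notation, $g-g(\xi)=\phi^j$, where $\phi$ is a homeomorphism of $V$ onto a disc. For a small vector $\eta\ne0$,
\begin{multline}\label{factor}
g(z+\eta)-g(z)\\
=\big(\phi(z+\eta)-\phi(z)\big)\sum_{i=0}^{j-1}\phi(z+\eta)^i\phi(z)^{j-1-i}.
\end{multline}
Let $z$ run over a fixed small circle about $\xi$. The first factor has no zero on or inside the circle, so its winding number is $0$. The sum is close to $j\phi^{j-1}$, so its winding number is $\pm(j-1)$. By Steps 1 and 2, the left side avoids the ray $[0,\infty)\eta$ when $\eta$ is small, so its winding number is $0$. Thus $j=1$, and $g$ is a homeomorphism near $\xi$. It preserves orientation because it does so at nearby points.
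\end{proof}

\begin{lemma}\label{lem:stab}
Let $U$ be dissipative, and let $f$ be injective and orientation-preserving on $U$. There is an integer $k\ge1$ such that, for all $t\ge0$:

(i) $\|x(t)\|\le\|x(0)\|^{1/k}$ if $\|x(0)\|$ is small;

(ii) $\|x(t)\|\le\max\{\|x(0)\|,\rho_0\}^{k}$ for a constant $\rho_0$, if $U=\R^2$ and $\|f\|$ is radially unbounded.
\end{lemma}

\begin{proof}
We work near the origin for (i) and near infinity for (ii). Let $m(r)>0$ and $M(r)$ be the minimum and maximum of $\|f\|$ on $\|x\|=r$. By \eqref{flux}, $x\cdot f\ge0$ cannot hold on a whole circle. By (T3), the set $\{x\cdot f>0\}$ therefore consists of finitely many sectors, say $N$, each with two sides parametrized by the radius. On a side, $f$ is nonzero and tangent to the circles. So each side is either an entry or an exit for its sector.

Consider a region between the radii $r_1<r_2$, inside a sector, that is bounded by an exit side and by either a solution or a second exit side. The first exit side carries an outward flux of at least $\int m\,dr$, and only the inner circular arc can carry inward flux. Hence
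\begin{align}\label{olech}
\int_{r_1}^{r_2}m(r)\,dr\le2\pi r_1M(r_1).
\end{align}
Letting $r_1\to0$ in case (i), or $r_2\to\infty$ in case (ii), we see that no sector has two exits.

The winding number of $f$ along a circle is one, so the angle from $x$ to $f(x)$ has zero net change. This angle passes through $2\pi\mathbb Z$ only inside the sectors. Its net number of passages in a sector is $+1$ for two exits, $-1$ for two entries, and $0$ otherwise. Hence every sector has one entry and one exit.

The radius of a solution increases only while it visits a sector. If it increases from $r_1$ to $r_2$ during one visit, then \eqref{olech} holds. By (T4), this gives $r_2\le r_1^{1/K}$ in case (i) and $r_2\le r_1^K$ in case (ii), for a fixed integer $K$. When visit $N+2$ begins, some entry side has been met twice. By Lemma \ref{lem:sack}, the solution then stays in a sack, so it never exceeds the largest radius reached so far.

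We take $k=K^{N+1}$. In case (i), the bound also shows that no solution leaves the origin. In case (ii), we apply it to each excursion outside a large disc of radius $\rho_0$.
\end{proof}

\subsection{Time Spent in an Annulus}
\begin{lemma}\label{lem:arc}
Let $\lambda>0$, and let $(I_\lambda)$ and $\sigma\le-\lambda$ hold on a convex set $B$. Let $\Gamma\subset B$ be a compact arc that is the graph of a convex function in some affine coordinates. If $\|f\|\le M$ on $\Gamma$, then $\Gamma$ lies in a strip of width $500M/\lambda$.
\end{lemma}

\begin{proof}
Assume that $\Gamma$ is not a segment. Let $a,b$ be its endpoints and $c$ a point of $\Gamma$ farthest from the line $ab$. Apply the affine map, with linear part $L$, that sends
\begin{align*}
a\mapsto(-1,0),\quad b\mapsto(1,0),\quad c\mapsto(0,1).
\end{align*}
The image of $\Gamma$ lies in $0\le x_2\le1$, between two parallel lines through $a$ and $b$ that enclose $c$. So it lies in $[-2,2]\times[0,1]$, and the original arc lies in a strip of width $5/\|L\|$.

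Suppose that the lemma fails. Then $\|L\|M/\lambda<1/100$. Replace $f$ by $\lambda^{-1}Lf$ in the new coordinates. Now $(I_1)$ and $\dv f\le-2$ hold on $B$, and $\|f\|\le1/100$ on $\Gamma$.

By \eqref{I}, $\Delta(y,y')\ne0$ for $y,y'\in\Gamma$ with $\|y-y'\|\ge1$. By convexity, the subarc $cb$ lies in $x_2+x_1\ge1$ and the subarc $ac$ lies in $x_2-x_1\ge1$. We can thus move the pair $(a,c)$ to $(a,b)$ and then to $(c,b)$ along $\Gamma$, keeping its distance above $1$. Since $\Delta$ is symmetric, $\Delta(c,a)$ and $\Delta(c,b)$ are nonzero and have the same sign.

Let $P$ be the part of the triangle $abc$ where $z_2\ge1/5$, and
\begin{align*}
Q=\{z\in P:\ \Delta(z,a)\ge0,\ \Delta(z,b)\le0\}.
\end{align*}
If $z\in P$ and $\Delta(z,a)=0$, then $f(z)=f(a)-\nu(z-a)$ with $\nu>1$. Since $(z-a)\wedge(z-b)=2z_2$, we get
\begin{align*}
\Delta(z,b)=(z-b)\wedge(f(a)-f(b))+2\nu z_2\ge-\tfrac1{25}+\tfrac25>0 .
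\end{align*}
In the same way, $\Delta(z,b)=0$ implies $\Delta(z,a)<0$. Hence $Q$ is both closed and open in $P$. As $c\notin Q$, the set $Q$ is empty.

The disc of radius $1/5$ about $(0,2/5)$ lies in $P$. By \eqref{flux}, its boundary has a point $z$ with $\|f(z)\|\ge1/5$. Let $y$ run along $\Gamma$ from $a$ to $b$. The vector $z-y$ turns clockwise by at least $\pi+2\arctan(1/6)>\pi+0.3$. The direction of $f(z)-f(y)$ varies by at most $2\arcsin(1/20)<0.3$. So the angle from $z-y$ to $f(z)-f(y)$ increases by more than $\pi$. By \eqref{I} it avoids $2\pi\mathbb Z$. Modulo $2\pi$, it therefore starts in $(0,\pi)$ and ends in $(\pi,2\pi)$. This means that $z\in Q$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:strip}
There is $N$, depending only on $f$, with the following property. Let $\lambda>0$, and let $(I_\lambda)$ and $\sigma\le-\lambda$ hold on a closed rectangle $B$. For a unit vector $p$ and $v,\eta>0$, the set
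\begin{align*}
Z=\{x\in B:\ \|f(x)\|\le v,\ |p\cdot f(x)|\le\eta\}
\end{align*}
is covered by $N$ strips. A strip with unit normal $q$ has width at most $C_0h/\lambda$, where $C_0=1000$ and $h=\eta+v|p\wedge q|$.
\end{lemma}

\begin{proof}
The sets $Z$ form a tame family. By (T2), $\partial Z$ consists of at most $N$ points, segments and convex or concave graphs. Apply the linear map $\Lambda$ that multiplies $p$ by $1/\eta$ and $p^\perp$ by $1/v$. The hypotheses are preserved, and the new field has norm at most $\sqrt2$ on $\Lambda Z$.

By Lemma \ref{lem:arc}, each piece of $\partial(\Lambda Z)$ lies in a strip of width $500\sqrt2/\lambda$. By \eqref{flux}, a disc contained in $\Lambda Z$ has radius at most $\sqrt2/\lambda$. Hence $N$ strips of width $C_0/\lambda$ cover $\Lambda Z$. In the original coordinates, such a strip with unit normal $q$ has width $C_0\|\Lambda^{-1}q\|/\lambda\le C_0h/\lambda$.
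\end{proof}

\begin{lemma}\label{lem:time}
Let $\rho_1(\lambda)<\rho_2(\lambda)$ be positive tame functions, and let $U$ be dissipative. Suppose that, for all large $\lambda$, the annulus $\rho_1/4\le\|x\|\le2\rho_2$ lies in $U$, and $(I_\lambda)$ and $\sigma\le-\lambda$ hold on it. Then, for all large $\lambda$, no solution stays in $\rho_1\le\|x\|\le\rho_2$ for a time $\lambda^{-1/3}$.
\end{lemma}

\begin{proof}
The smaller annulus is covered by the four rectangles $\{\rho_1/2\le\pm x_i\le\rho_2,\ |x_{3-i}|\le\rho_2\}$, which lie in the larger one. Let $B$ be one of them. Constants below do not depend on $\lambda$ or on the solution.

By (T4), there is an integer $K$ such that $\rho_1$, $\rho_2$, the diameter of $B$ and the values of $\|f\|$ on $B$ lie in $[\lambda^{-K},\lambda^K]$. By \eqref{I}, $\Delta$ does not vanish on the compact set of pairs in $B$ with
\begin{align}\label{pairs}
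\|x-y\|\ge\lambda^{-K-1},\quad\|f(x)-f(y)\|\le\lambda\|x-y\|.
\end{align}
By (T4) again, $|\Delta|\ge\lambda^{-K'}$ on this set, for some $K'$.

Put $\delta=\lambda^{-1/2}$. A \emph{cell} is a set
\begin{align*}
\{x\in B:\ u\le q\cdot f(x)\le2u,\ q\cdot x\in I\},
\end{align*}
where $q$ is a unit vector, $u>0$, and $I$ is an interval of length $C_0\delta u$.

\emph{Step 1: $B$ is covered by $O(\log^2\lambda)$ cells.} Fix one of the $O(\log\lambda)$ powers of two $v\in[\lambda^{-K},2\lambda^K]$, and put
\begin{align*}
X(p,\eta)=\{x\in B:\ v/2\le\|f\|\le v,\ |p\cdot f|\le\eta\}.
\end{align*}
We must cover $X(e_1,v)$. Cover a set $X(p,\eta)$ by the $N$ strips of Lemma \ref{lem:strip}, and consider one strip, with its $q$ and $h$. On $X(p,\eta)$ we have $|q\cdot f|\le h$. The strip has width at most $C_0\delta^2h$, so its points with $\delta h\le|q\cdot f|\le h$ are covered by $O(\log\lambda)$ cells.

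Suppose that a point of $X(p,\eta)$ in the strip is left over. The inequality $\|f\|\,|p\wedge q|\le|p\cdot f|+|q\cdot f|$ at that point gives $h\le3\eta+2\delta h$, so $h\le4\eta$. The leftover points therefore lie in $X(q,4\delta\eta)$, and in a strip with normal $q$ and width at most $\eta$.

Start from $X(e_1,v)$ and repeat this $J$ times. We obtain $O(\log\lambda)$ cells and at most $N^J$ leftover sets. For $x,y$ in one leftover set,
\begin{align*}
|\Delta(x,y)|&\le|q\cdot(x-y)|\,\|f(x)-f(y)\|\\
&\quad+\|x-y\|\,|q\cdot(f(x)-f(y))|\\
&\le12\lambda^{2K}(4\delta)^{J-1}.
\end{align*}
Fix $J$ so that this is less than $\lambda^{-K'}$ for large $\lambda$. Then \eqref{pairs} fails, and since $\|f(x)-f(y)\|\le2v$, we get $\|x-y\|\le2v/\lambda$. So each leftover set is covered by eight cells, with $q=\pm e_i$ and $u\in\{v/4,v/2\}$.

\emph{Step 2: the total time in one cell is $O(\delta)$.} Consider a solution that stays in the smaller annulus during a compact time interval. Let $n(s)$ be the number of times at which it is in the cell with $q\cdot x=s$. By a change of variables, the time spent in the cell is at most $u^{-1}\int_In(s)\,ds$.

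By (T1), the line $q\cdot x=s$ meets the cell in at most $N'$ points and segments, with $N'$ a constant. The segments are transversal to $f$. On each of them, every crossing but the first closes a sack $D$ with gate $G$. Write $|D|$ for area and $|G|$ for length. The sack contains the origin and its boundary avoids $\|x\|<\rho_1/2$. So at least $3/4$ of its area lies where $\dv f\le-2\lambda$, and \eqref{flux} gives $2u|G|\ge\lambda|D|$. Therefore
\begin{align}\label{count}
n(s)\le N'+\frac{2u}{\lambda}\sum_{G\subset\{q\cdot x=s\}}\frac{|G|}{|D|}.
\end{align}

All these gates are parallel and do not meet the solution, so they are pairwise disjoint. If $G'$ has a later closing time than $D$, then one endpoint of $G'$ is in $D$ and $G'$ does not meet $\partial D$. Hence $G'\subset D$. Among the sacks with $|D|\le A$, take a sequence whose closing times decrease to their infimum. We see that the gates of all these sacks together fill an area of at most $A$.

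It follows that the sacks with $A/2<|D|\le A$ contribute at most $2$ to the integral over $s$ of the sum in \eqref{count}. Since $\pi\rho_1^2/4\le|D|\le4\pi\rho_2^2$, only $O(\log\lambda)$ dyadic values of $A$ occur. The time in the cell is thus at most
\begin{align*}
N'C_0\delta+O(\lambda^{-1}\log\lambda)=O(\delta).
\end{align*}
The two steps give a total time $O(\lambda^{-1/2}\log^2\lambda)$, which is less than $\lambda^{-1/3}$ for large $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By \eqref{cond} and Lemma \ref{lem:inj}, for every $\lambda\ge1$ there is a disc about the origin on which $\sigma\le-\lambda$ and $(I_\lambda)$ hold. The disc for $\lambda=1$ is dissipative, and Lemma \ref{lem:stab}(i) applies to it. This gives Lyapunov stability and, with Lemma \ref{lem:sack}, forward uniqueness.

The supremum of the admissible radii in $(0,1]$ is a positive tame function of $\lambda$. By (T4), the radius $2\lambda^{-K}$ is admissible for some integer $K\ge1$ and all large $\lambda$. So Lemma \ref{lem:time} applies with $\rho_2=\lambda^{-K}$ and $\rho_1=\lambda^{-2Kk}$.

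Let $\rho=\|x_0\|$ be small, and choose $\lambda$ with $\lambda^{-Kk}=\rho$. By Lemma \ref{lem:stab}, the solution stays in $\|x\|\le\rho_2$. Hence it reaches the radius $\rho_1=\rho^2$ within the time $\lambda^{-1/3}=\rho^c$, where $c=1/(3Kk)$. Repeating this, we get
\begin{align*}
T(x_0)\le\rho^c+\rho^{2c}+\rho^{4c}+\dots\le2\rho^c .
\end{align*}
\end{proof}

Applied to $(h(x_1),-\sig{x_2}^{1/2})$, Theorem \ref{thm:main} covers scalar systems as well. For tame $h$, the one-sided limits of $h'$ at $0$ exist in $[-\infty,\infty]$ and equal the one-sided derivatives. So the necessary condition $h'(0)=-\infty$ of \cite{gp} is also sufficient for tame $h$.

\section{Global and Fixed-Time Stability}\label{sec:global}
\begin{theorem}\label{thm:global}
Let $f:\R^2\to\R^2$ be continuous and tame, with $f(0)=0$. Suppose that \eqref{cond} holds and that $\sup\sigma<0$ on every bounded set.

(i) If $\|f\|$ is radially unbounded, then the origin is globally finite-time stable.

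(ii) If $\sigma(x)\to-\infty$ as $\|x\|\to\infty$, and $\|f(x)-\mu x\|$ is radially unbounded for every $\mu\in\R$, then the origin is fixed-time stable.
\end{theorem}

The last hypothesis holds, e.g., if $\|f(x)\|/\|x\|\to\infty$. We need one more lemma.

\begin{lemma}\label{lem:ext}
Under the hypotheses of (ii), for every $\lambda>0$, property $(I_\lambda)$ holds outside some disc.
\end{lemma}

\begin{proof}
For $\mu\ge0$, Lemma \ref{lem:inj} shows that $g_\mu$ is a proper local homeomorphism of the plane, so it is injective.

For $\mu\in[-\lambda,0]$, choose $R_0$ with $\sigma\le-\lambda-1$ on $\|x\|>R_0$, so that Lemma \ref{lem:inj} applies there. Choose $M$ larger than all $\|g_\mu(x)\|$ with $\|x\|\le R_0$ and $\mu\in[-\lambda,0]$. Then $g_\mu$ is a finite covering of $\{\|w\|>M\}$ by $V=\{\|g_\mu\|>M\}$. Each component of $V$ is unbounded and $V$ contains the exterior of a disc, so $V$ is connected. Thus $g_\mu=\phi^j$ on $V$, with $\phi$ a homeomorphism onto the exterior of a disc.

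By the Schoenflies theorem, the restriction of $\phi$ to $\{\|g_\mu\|\ge2M\}$ extends to a homeomorphism of the plane. The winding argument following \eqref{factor} therefore applies on a large circle and gives $j=1$. So each $w$ with $\|w\|>M$ has exactly one preimage, and the proper map $g_\mu$ has degree one.

Given $\mu_0$, choose $R>R_0$ with $\|g_{\mu_0}\|>M$ on $\|x\|\ge R$. For $\mu\in[-\lambda,0]$ near $\mu_0$, the degree of $g_\mu$ on $\|x\|<R$ at any $w$ with $\|w\|\le M$ is also one. Preimages in $\|x\|>R$ count positively, so such a $w$ has none. Hence $g_\mu$ is injective on $\|x\|>R$. Compactness of $[-\lambda,0]$ completes the proof.
\end{proof}

We can now prove Theorem \ref{thm:global}.

\begin{proof}
(i) By Lemma \ref{lem:inj}, $f$ is a proper orientation-preserving local homeomorphism, hence a homeomorphism of the plane. So $\R^2$ is dissipative, and solutions are bounded in forward time by Lemma \ref{lem:stab}(ii).

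Suppose that a solution never enters the neighborhood given by Theorem \ref{thm:main}. It has an $\omega$-limit point $y\ne0$, and it crosses a short transversal segment through $y$ infinitely often. The resulting gates are disjoint, so their fluxes tend to zero. But all the sacks contain a fixed disc about the origin, which contradicts \eqref{flux}. This proves (i). Forward uniqueness implies continuous dependence on $x_0$, so $T$ is also bounded on compact sets.

(ii) By Lemma \ref{lem:ext} and (T4), $(I_\lambda)$ and $\sigma\le-\lambda$ hold on $\|x\|\ge\lambda^K/4$, for some integer $K\ge1$ and all large $\lambda$. Apply Lemma \ref{lem:time} with $\rho_1=\lambda^K$ and $\rho_2=\lambda^{2Kk}$. By Lemma \ref{lem:stab}(ii), a solution starting at the radius $\rho=\lambda^{2K}$ stays in $\|x\|\le\rho_2$. So, for $\rho$ above a constant $\rho_*>1$, it reaches the radius $\sqrt\rho$ within the time $\rho^{-c}$, where $c=1/(6K)$. Every solution thus enters $\|x\|\le\rho_*$ within the time $\sum_{i\ge0}\rho_*^{-c2^i}<\infty$, and $T$ is bounded on this disc.
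\end{proof}

\section{Finite-Time Controllers for Second-Order Systems}\label{sec:ctrl}
For two states, the backstepping law of \cite{gp} contains the time derivative of the virtual control $-k_1\sig{x_1}^\alpha$. This term is unbounded near the points with $x_1=0$, $x_2\ne0$. Theorem \ref{thm:main} shows that it can be dropped, and that locally the plant need not be known. Consider
\begin{align}
\dot x_1&=F_1(x),\qquad\dot x_2=F_2(x,u),\label{plant}\\
u&=-k_2\sig{x_2+k_1\sig{x_1}^a}^b.\label{ctrl}
\end{align}

\begin{theorem}\label{thm:ctrl}
Let $F_1,F_2$ be real-analytic and vanish at the origin, with $\partial F_1/\partial x_2>0$ and $\partial F_2/\partial u>0$ there. For all $k_1,k_2>0$ and all $a,b\in(0,1)$, the origin of \eqref{plant}--\eqref{ctrl} is finite-time stable. For the double integrator it is globally finite-time stable.
\end{theorem}

\begin{proof}
Near the origin, the closed loop is continuous and tame in the structure of \cite{miller1}. Put
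\begin{align*}
G&=k_2b\,\big|x_2+k_1\sig{x_1}^a\big|^{b-1}\,\partial_uF_2,\\
H&=k_1a|x_1|^{a-1}.
\end{align*}
Both tend to $\infty$ as $x\to0$. We have $\tau=G+O(1)$ and $d=GH\,\partial_{x_2}F_1+O(G)$. By \eqref{td}, Theorem \ref{thm:main} applies. For the double integrator, $\sigma\le-\min\{G/2,H\}$ at all regular points and $\|f\|$ is radially unbounded, so Theorem \ref{thm:global}(i) applies.
\end{proof}

Unlike homogeneous designs \cite{bb05}, Theorem \ref{thm:ctrl} imposes no relation between the two exponents.

\section{Counterexamples}\label{sec:ex}
\subsection{Higher Dimensions}
\begin{theorem}\label{thm:3d}
For every $n\ge3$, there is a continuous semialgebraic field on $\R^n$ that vanishes at the origin, satisfies \eqref{cond}, and has periodic orbits arbitrarily close to the origin.
\end{theorem}

\begin{proof}
Use cylindrical coordinates $(r,\theta,z)$ in $\R^3$, and put $S=r/\|x\|$ and $C=z/\|x\|$. Define $f_0$ by
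\begin{gather*}
\dot r=mr,\quad\dot\theta=\omega(10-C),\quad\dot z=G,\\
m=S^2-C^2,\quad G=100\big(\sqrt2\,r^2/\|x\|-z\big).
\end{gather*}
This field is semialgebraic, smooth away from the origin and homogeneous of degree one. The cone $z=r>0$ consists of periodic orbits. In the orthonormal cylindrical frame,
\begin{align*}
Df_0=\begin{bmatrix}m+4S^2C^2&-\omega(10-C)&-4S^3C\\ \omega(10-C^3)&m&-\omega S^3\\ G_r&0&G_z\end{bmatrix},
\end{align*}
with $G_r=100\sqrt2\,S(2-S^2)$ and $G_z=-100(1+\sqrt2S^2C)$. Let $\ell=G_z+S^3G_r/(10-C^3)$. Since $S^2|C|\le2/(3\sqrt3)$,
\begin{align*}
\ell&\le100(-1+0.55+0.32)<0,\\
\tr Df_0-\ell&\le-2+8S^2-\tfrac{100}{11}S^4\le-0.24 .
\end{align*}
Write the characteristic polynomial as $s^3+a_2s^2+a_1s+a_0$, and put $W=(10-C)(10-C^3)$. Then $a_2=-\tr Df_0$ does not depend on $\omega$. As $\omega\to\infty$, uniformly on the unit sphere,
\begin{align*}
a_1=\omega^2W+O(1),\qquad a_0=-\omega^2W\ell+O(1).
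\end{align*}
For a large fixed $\omega$, we get $a_2>0$, $a_0>0$ and $a_2a_1>a_0$. So $Df_0$ is Hurwitz on the whole sphere.

Let $f=\|x\|^{-\epsilon}f_0$, with a small rational $\epsilon>0$. This field is continuous, has the same periodic orbits, and
\begin{align*}
Df=\|x\|^{-\epsilon}\big(Df_0-\epsilon f_0x^T/\|x\|^2\big).
\end{align*}
By compactness of the sphere, $\sigma\le-c\|x\|^{-\epsilon}$ for some $c>0$. For $n>3$, append $\dot x_i=-\sig{x_i}^{1/2}$, $4\le i\le n$.
\end{proof}

\subsection{Planar Fields That Are Not Tame}
For any continuous scalar field with $h(0)=0$, the bound $h'(x)\le-c|x|^{-\beta}$ for $x\ne0$, $0<\beta<1$, integrates to the sufficient condition of \cite{gp}. In the plane, even such a rate cannot replace tameness.

\begin{theorem}\label{thm:exp}
For every $\beta\in(0,1)$, there is a continuous field near $0\in\R^2$, vanishing at $0$, definable with the exponential function and smooth off the axes, such that $\sigma(x)\le-c\|x\|^{-\beta}$ for some $c>0$ and the origin is not finite-time stable.
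\end{theorem}

\begin{proof}
Choose $b\in(\beta,1)$ and $\epsilon=(1-b)/2$. For $0<|x_1|<e^{-2}$, put
\begin{gather*}
L=\ln(1/|x_1|),\quad\psi=L^{-\epsilon},\quad y=|x_2|/\psi,\quad E=e^{bL(1-y)},\\
f_1=-x_1(L+E),\qquad f_2=\psi^{1-\beta}-\sig{x_2}^{1-\beta}.
\end{gather*}
Set $f_1=\psi=0$ on $x_1=0$. Since $E\le|x_1|^{-b}$, the field is continuous. The diagonal entries of $Df$ are $-P$ and $-Q$, where
\begin{align*}
P&=L-1+E\big(1-b+b(1+\epsilon)y\big),\\
Q&=(1-\beta)|x_2|^{-\beta}.
\end{align*}
The product of the other two entries has modulus $\epsilon bEy^\beta Q$. This is at most $PQ/2$, because $y^\beta\le1+y$. By \eqref{td}, $\sigma\le-\min\{P,Q\}/4$. If $y\le1-\beta/b$, then $P\ge(1-b)|x_1|^{-\beta}$. Otherwise, $P\ge L/2\ge\psi^{-\beta}/2\ge\frac12(1-\beta/b)^\beta|x_2|^{-\beta}$. This proves the bound on $\sigma$.

The set $\{x_1>0,\ x_2\ge\psi\}$ has points arbitrarily close to the origin. A solution cannot leave it through $x_2=\psi$, where $\dot x_2=0$ and $\dot\psi<0$. In this set $E\le1$, so $\dot L\le L+1$. Hence $L$ stays finite and $x_1$ never vanishes.
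\end{proof}

\begin{corollary}
Fix $n\ge1$ and an o-minimal structure over the real field. Condition \eqref{cond} implies FTS for all continuous definable fields near $0\in\R^n$ with $f(0)=0$ if and only if $n\le2$ and the structure is polynomially bounded.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:main} and the remark after its proof. Theorem \ref{thm:3d} covers $n\ge3$. A structure that is not polynomially bounded defines the exponential function \cite{miller2}. Then Theorem \ref{thm:exp} covers $n=2$, and $\dot x=-x\ln(1/|x|)$ covers $n=1$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:con}
We proved that an equilibrium of a continuous tame planar system is finite-time stable when the real parts of the Jacobian eigenvalues tend to $-\infty$ at it. We gave global and fixed-time versions under additional hypotheses, applied the test to second-order plants, and determined the dimensions and o-minimal structures in which it is valid.

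In the plane the test is sufficient but not necessary. The finite-time stable double integrator with $u=-\sig{x_1}^{1/3}-\sig{x_2}^{1/2}$ does not satisfy it near the axis $x_2=0$. The exponent in our settling-time bound is also not explicit. Two questions remain open: whether H\"older continuity together with $\sigma\le-c\|x\|^{-\beta}$ can replace tameness, and whether radial unboundedness can be removed from Theorem \ref{thm:global}.

\end{document}
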